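\documentclass[twocolumn,letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\real}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\xm}{x^{\textup{m}}}
\newcommand{\um}{u^{\textup{m}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ctr}{\mathcal{C}_{\textup{tr}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rp}{Re}
\DeclareMathOperator{\Ip}{Im}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
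\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\allowdisplaybreaks
\begin{document}

\title{Limits of LMI controller synthesis under instantaneous bounds on measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quadratic stabilization of a linear system from input-state data whose measurement errors are bounded in Euclidean norm at each time.
For every state dimension $n\ge2$, and with enough inputs, every nonempty bounded open convex semialgebraic set is an affine slice of the set of stabilizing gains for some data from a single trajectory.
Hence there are data for which no linear matrix inequality (LMI) in the usual Lyapunov variables certifies all these gains, whatever its size and its auxiliary variables.
LMIs of any fixed size fail on an open set of data.
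Deciding whether a gain exists is complete for the universal theory of the reals, for fixed $n\ge2$, a variable number of inputs and a bounded set of consistent systems.
For $n=1$ and a bounded set of consistent systems, we give an LMI that does certify all gains.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a state feedback must be designed for an unknown discrete-time linear system, and that a finite record of its input and state is all that is available.
If the record is corrupted by bounded measurement errors, it determines only a set of possible systems.
One then looks for a gain $K$ that stabilizes the whole set with a common Lyapunov matrix $P$.
In the variables $P$ and $Y=KP$ this problem is convex, but in general it has infinitely many constraints.

Bisoffi, Li, De Persis and Monshizadeh \cite{source} give a linear matrix inequality (LMI) for each of two error models.
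For an energy bound, and under a signal-to-noise assumption, their LMI is necessary and sufficient \cite[Thm.~1]{source}, and its solutions yield all the gains sought.
For an instantaneous bound, their LMI is only shown to be sufficient \cite[Thm.~2]{source}.
Yet the second bound is the one that sensor and actuator specifications provide, and the experiments in \cite{source} show that much is lost by converting it into the first.

It is thus natural to look for a better LMI for the instantaneous bound, perhaps with many more multipliers, that loses nothing.
We show that such an LMI need not exist once the system has two states.

\emph{Related literature.}
For process disturbances, an exact LMI under an energy bound is in \cite{slemma}, and instantaneous bounds are treated by sufficient conditions in \cite{tradeoffs,huang}.
For measurement errors, \cite{kaminaga} removes the signal-to-noise assumption from \cite[Thm.~1]{source}; its conditions for instantaneous and Hankel-structured errors are sufficient.
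Sum-of-squares hierarchies are developed in \cite{miller1} for bounds in $\infty$-norm and in \cite{miller2} for quadratic bounds.
That errors in all variables lead to nonconvex parameter sets is classical \cite{cerone}.
These works leave open whether some finite LMI is exact.
Hardness of static output feedback \cite{lofberg,ahmadi} and obstructions to convexifying structured designs \cite{obstructions} concern constraints on the gain, whereas here the gain is unconstrained and the problem is already convex.

We build on two results from geometry.
One is the existence of convex semialgebraic sets with no semidefinite representation \cite{scheiderer,bkt}.
The other is the universality of planar linkages \cite{kempe,kapovich,abel}, whose complexity counterpart is in \cite{schaefer}.
Our case of one state adapts arguments on convex hulls from \cite{hillestad,santana}.

\emph{Contribution.}
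The new step is Proposition~\ref{prop:data}: under an instantaneous bound, one measured trajectory can make the set of consistent systems a copy of the configuration space of a planar linkage.
For every $n\ge2$, with the number of inputs chosen by the construction, we deduce the following.
\begin{itemize}[leftmargin=*]
\item Every nonempty compact semialgebraic set is a linear image of a set of consistent systems. Every nonempty bounded open convex semialgebraic set is an affine slice of a set of stabilizing gains (Theorem~\ref{thm:universal}).
\item For some data, no LMI in $P$, $Y$ and auxiliary variables certifies all gains. Each fixed LMI size fails on an open set of data (Theorem~\ref{thm:nolmi}). No complexity assumption is involved.
\item For bounded sets of consistent systems, deciding whether a gain exists is $\forall\real$-complete (Theorem~\ref{thm:complexity}).
\end{itemize}
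The constructed data have the same consistent systems whether or not one uses the overlap between consecutive error vectors, which is set aside in \cite[Rem.~1]{source}.
Finally, the threshold $n=2$ is sharp: Theorem~\ref{thm:scalar} gives an exact LMI for $n=1$ whenever the set of consistent systems is bounded.

\section{Preliminaries}

\subsection{Notation}

We write $|v|$ for the Euclidean norm, $\|M\|$ for the induced norm and $|v|_G^2$ for $v^\top Gv$.
The standard basis vectors are $\ee_1,\ee_2,\dots$, and $\im$ is the imaginary unit.
For $n\ge2$ and $c\in\comp$, let
\begin{align*}
\langle c\rangle&:=(\Rp c)\,\ee_1+(\Ip c)\,\ee_2\in\real^n,\\
R(c)&:=\diag\left(\smat{\Rp c&-\Ip c\\ \Ip c&\Rp c},\,|c|I_{n-2}\right).
\end{align*}
Then $R(c)\langle w\rangle=\langle cw\rangle$ and $R(c)^\top R(c)=|c|^2I$.

A set is semialgebraic if it is a finite Boolean combination of solution sets of polynomial inequalities.
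The class $\exists\real$ consists of the problems that reduce in polynomial time to the solvability over $\real$ of a system of polynomial equations and inequalities with integer coefficients.
Their complements form the class $\forall\real$, and $\textup{coNP}\subseteq\forall\real\subseteq\textup{PSPACE}$; see \cite{compendium}.

\subsection{Spectrahedral shadows}

A \emph{shadow of size $N$} is a set $\{\pi(v):M(v)\succeq0\}\subseteq\real^d$, where $v$ ranges over a finite-dimensional affine space, $\pi$ and $M$ are affine, and $M(v)$ is symmetric of order $N$.

\begin{fact}[\cite{scheiderer}]
\label{fact:shadow}
There is a compact convex semialgebraic set that is not a shadow of any size.
\end{fact}

Such a set cannot even be approximated by shadows of bounded size.
This is an analogue for convex bodies of the lower semicontinuity of positive semidefinite rank \cite{psdrank}, and we include a proof.

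\begin{lemma}
\label{lem:limit}
Let $D\subset\real^d$ be compact and convex with $0\in\inte D$.
Suppose that for each $t\in(\frac12,1)$ there is a shadow $E_t$ of size at most $N$ with $tD\subseteq E_t\subseteq D$.
Then $D$ is a shadow.
\end{lemma}
\begin{proof}
We first normalize the description of $E_t$.
Restrict $v$ to the affine hull of $\Phi:=\{v:M(v)\succeq0\}$.
On the relative interior of $\Phi$ the matrices $M(v)$ have the same kernel, and all $M(v)$ on the affine hull vanish on it.
After compressing $M$ to the orthogonal complement of this kernel, the relative interior of $\Phi$ is $\{v:M(v)\succ0\}$.
Its image under $\pi$ is $\inte E_t$. Hence
\begin{equation}
\label{normalform}
\inte E_t=\{\kappa:\ M_t(\kappa)+U\succ0\text{ for some }U\in\cU_t\}
\end{equation}
for an affine map $M_t$ and a subspace $\cU_t$ of symmetric matrices.

Choose \eqref{normalform} with the least matrix order, which is at most $N$ and is positive since $E_t$ is bounded.
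Then $\cU_t$ contains no nonzero $Q\succeq0$: otherwise, by Finsler's lemma, compression to $\ker Q$ would give a smaller description.
So the positive semidefinite matrices in $M_t(0)+\cU_t$ form a compact set, on which the determinant has a positive maximum.
After a shift by an element of $\cU_t$ and a congruence, the maximizer is $M_t(0)=I$.
Stationarity gives $\tr U=0$ for all $U\in\cU_t$.

Write $M_t(\kappa)=I+\sum_l\kappa_lM_{t,l}$ and fix $\lambda>0$ with $\pm\lambda\ee_l\in\frac12D$ for all $l$.
Taking traces in \eqref{normalform} gives $\lambda|\tr M_{t,l}|\le N$.
After adding an element of $\cU_t$ to $M_{t,l}$, the matrix $I+\lambda M_{t,l}$ is positive definite with trace at most $2N$.
The $M_{t,l}$ are therefore bounded uniformly in $t$.
Along some sequence $t\to1$, the order is constant, $M_t\to M_\infty$, and the orthogonal projector onto $\cU_t$ converges to the one onto a subspace $\cU_\infty$.
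We claim that
\begin{equation*}
D=\{\kappa:\ M_\infty(\kappa)+U\succeq0\text{ for some }U\in\cU_\infty\}.
\end{equation*}

If $\kappa\in D$, then $M_t(t^2\kappa)+U_t\succ0$ for some $U_t\in\cU_t$.
These matrices have bounded trace, so a subsequence of $U_t$ converges to a suitable $U$.
Conversely, if $M_\infty(\kappa)+U\succeq0$ and $0<s<1$, then $M_\infty(s\kappa)+sU\succeq(1-s)I$.
Hence $s\kappa\in E_t\subseteq D$ for $t$ far enough in the sequence, and $\kappa\in D$ because $D$ is closed.
\end{proof}

\subsection{Planar linkages}

Take a nominal vector $c^\star$ with finitely many nonzero complex entries, and let $r_j:=|c_j^\star|$.
Take also finitely many complex-affine functions $\ell_h$ with $|\ell_h(c^\star)|\le1$.
We call
\begin{equation}
\label{linkage}
\cL:=\{c:|c_j|=r_j,\ |c_j-c_j^\star|\le r_j,\ |\ell_h(c)|\le1\ \forall j,h\}
\end{equation}
a \emph{linkage} with \emph{bars} $c_j$.
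An affine equation $\ell(c)=0$ satisfied by $c^\star$ can be included in \eqref{linkage}, since it is equivalent to the pair $|1\pm\ell(c)|\le1$.
The linkage is \emph{rational} if the $r_j$ are rational, and so are the real and imaginary parts of $c^\star$ and of the coefficients of the $\ell_h$.

The next lemma is a form of Kempe's theorem \cite{kempe,kapovich}.
Its proof uses Peaucellier's inversor and, as in \cite{kapovich}, obtains squares from inversions.

\begin{lemma}
\label{lem:kempe}
Let $V\subseteq[-1,1]^d$ be the set of all common real zeros of finitely many polynomials $f_h$ of degree at most two, and let $0\in V$.
There are a linkage $\cL$ and a complex-affine map $\sigma$ with $\sigma(\cL)=V$.
If the $f_h$ are rational, then $\cL$ and $\sigma$ are rational and computable in polynomial time.
\end{lemma}
\begin{proof}
A \emph{cell} has four bars $(a,b,a',b')$ with nominal value $(1+\frac34\im,\,-\frac34\im,\,1-\frac34\im,\,\frac34\im)$ and the constraints
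\begin{equation*}
a+b=a'+b',\quad|a-a^\star|\le\tfrac12,\quad|a'-a'^\star|\le\tfrac12.
\end{equation*}
Its input is $p:=a+b-1$ and its output is $a-b'-1$.
Both vanish at the nominal value.

Let $w:=1+p$.
The points $a$ and $a'$ are distinct and lie on both circles $|\zeta|=\frac54$ and $|\zeta-w|=\frac34$.
So $w\ne0$, and $a$, $a'$ are mirror images in the line $\real w$.
Since $|a|^2-|b|^2=1$,
\begin{equation*}
a+a'=\frac{2\Rp(a\bar w)}{|w|^2}\,w=\frac{|w|^2+1}{|w|^2}\,w=w+\frac1{\bar w}.
\end{equation*}
As $a-b'=a+a'-w$, the output is
\begin{equation*}
\iota(p):=\frac1{1+\bar p}-1.
\end{equation*}
Conversely, the two circles cross transversally for $w=1$.
Hence every sufficiently small $p\in\comp$ is the input of a configuration close to the nominal one.

Direct substitution shows that, whenever all terms are defined,
\begin{subequations}
\begin{align}
\iota\big(\tfrac12\,\iota(2\iota(p))\big)&=-\bar p,\label{conj}\\
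\iota\big(\tfrac12(\iota(p)+\iota(-p))\big)&=-p^2.\label{square}
\end{align}
\end{subequations}
Each left-hand side is computed by three cells joined by affine equations.

For $l=1,\dots,d$, take three cells as in \eqref{conj}, with input $p_l$, and require the final output to be $-p_l$.
This makes $p_l$ real.
For all $l\le l'$, take three cells as in \eqref{square} with input $p_l+p_{l'}$.
Put $\sigma_l:=p_l/\delta$, with $\delta>0$ chosen below.
Every product $\sigma_l\sigma_{l'}$ is a linear combination of outputs of cells.
So each equation $f_h(\sigma)=0$ can be imposed as an affine equation in the bars, and it holds at the nominal value because $f_h(0)=0$.

This defines $\cL$, and $\sigma(\cL)\subseteq V$.
Since $\iota$ is continuous at $0$ and $\iota(0)=0$, there is an absolute rational constant $\delta$ such that all cells can be assembled whenever $p\in[-\delta,\delta]^d$.
With this $\delta$, $\sigma(\cL)=V$.
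There are $O(d^2)$ cells, which gives the last claim.
\end{proof}

\section{Problem formulation}
\label{sec:problem}

The setting is that of \cite{source}.
The unknown system is
\begin{equation*}
x^+=A^\star x+B^\star u,\qquad x\in\real^n,\ u\in\real^m.
\end{equation*}
The data are $\xm(k)=x(k)+e_x(k)$ for $0\le k\le T$ and $\um(k)=u(k)+e_u(k)$ for $0\le k<T$.
For $0\le k<T$, let
\begin{equation*}
\psi(k):=\smat{\xm(k)\\ \um(k)},\ 
z(k):=\smat{\xm(k+1)\\ \psi(k)},\ 
\epsilon(k):=\smat{e_x(k+1)\\ e_x(k)\\ e_u(k)}.
\end{equation*}
The instantaneous bound is $|\epsilon(k)|^2\le\theta$ for all $k$, with $\theta$ known.

The residual of $Z=[A\ B]$ is $\rho(k):=\xm(k+1)-Z\psi(k)$.
The set $\cC$ of consistent systems, called $\mathcal{C}_{\textup{i}}$ in \cite{source}, consists of the $Z$ for which there are vectors $\epsilon(k)$ with
\begin{equation}
\label{consistent}
\rho(k)=[I\ {-A}\ {-B}]\,\epsilon(k),\quad|\epsilon(k)|^2\le\theta\quad\forall k.
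\end{equation}
Taking the solutions of least norm, we see that $Z\in\cC$ if and only if
\begin{equation}
\label{distance}
|\rho(k)|_G^2\le\theta\quad\forall k,\qquad G:=(I+ZZ^\top)^{-1}.
\end{equation}
Here $|\rho(k)|_G$ is the distance from $z(k)$ to $\ker[I\ {-A}\ {-B}]$.
In particular, $\cC$ is closed.

The vectors $\epsilon(k)$ in \eqref{consistent} are chosen independently.
We write $\Ctr\subseteq\cC$ for the set obtained when they must come from one pair of sequences $e_x$, $e_u$.
Thus $\Ctr$ consists of the systems that could have generated the data along one trajectory.

We say that the data have \emph{signal-to-noise ratio} $\Gamma>1$ if $\theta>0$ and
\begin{equation}
\label{snr}
\textstyle\sum_{k=0}^{T-1}\psi(k)\psi(k)^\top\succeq\Gamma\,T\theta I.
\end{equation}
This implies \cite[Assumption~1]{source} for the energy bound $T\theta I$.
The consistent set for that energy bound is then bounded \cite[Lemma~1]{source}, and so is its subset $\cC$.

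The design task is to find $K$ and $P=P^\top\succ0$ with
\begin{equation}
\label{design}
(A+BK)P(A+BK)^\top-P\prec0\quad\forall[A\ B]\in\cC.
\end{equation}
Let $\cK$ be the set of gains $K$ for which such a $P$ exists.

\begin{definition}
\label{def:lossless}
A \emph{design LMI} is a finite system of strict or nonstrict LMIs in $P=P^\top$, $Y$ and finitely many auxiliary variables $\xi$ such that every solution has $P\succ0$ and satisfies \eqref{design} with $K=YP^{-1}$.
Its \emph{size} is the sum of the orders of its inequalities.
It is \emph{lossless} if every $K\in\cK$ equals $YP^{-1}$ for some solution.
\end{definition}

The coefficients may be any real numbers and may depend on the data in any way.
A lossless LMI needs to provide only one Lyapunov matrix for each gain.
The LMI of \cite[Thm.~2]{source} is a design LMI.
The proof of \cite[Thm.~1]{source} shows that the LMI given there is lossless for the energy bound.
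We address two questions.

\begin{problem}
\label{prob:lmi}
For which $n$ does a lossless design LMI exist for all $m$ and all data with $\cC$ nonempty and bounded?
\end{problem}

\begin{problem}
\label{prob:complexity}
Given rational data and a rational $\theta$ for which $\cC$ is nonempty and bounded, how hard is it to decide whether $\cK\ne\emptyset$?
\end{problem}

\section{Data with a prescribed consistent set}
\label{sec:data}

In this section we turn linkages into data.
The idea is that the squared distances from the vectors of a tight frame to a subspace add up to a number that depends only on the dimension of the subspace.
Upper bounds on all these distances, as in \eqref{distance}, can therefore force equalities.
These equalities fix the lengths of the bars.

Given a linkage with bars $c_0,\dots,c_q$ and a number $\beta>0$, put $m:=n(q+1)$ and define $Z(c)=[A\ B]$ by
\begin{equation}
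\label{Zc}
A=R(c_0),\qquad B=[R(c_1)\ \cdots\ R(c_q)\ \ \beta I].
\end{equation}

\begin{proposition}
\label{prop:data}
Let $n\ge2$, let $\cL$ be a linkage, and let
\begin{equation*}
\textstyle\beta\ge2+8\sum_{j=0}^qr_j,\qquad\theta:=\big(1+\beta^2+\sum_{j=0}^qr_j^2\big)^{-1}.
\end{equation*}
There are data, with $T$ independent of $\beta$, such that
\begin{equation*}
\cC=\Ctr=\{Z(c):c\in\cL\}.
\end{equation*}
If $\cL$ and $\beta$ are rational, the data are rational and, for fixed $n$, computable in polynomial time.
If $c_0$ is constant on $\cL$, then for any given $\Gamma>1$ the data satisfy \eqref{snr} for all sufficiently large $\beta$.
\end{proposition}
\begin{proof}
Split $Z=[Z_0\ \cdots\ Z_{q+1}]$ into $n\times n$ blocks, and split $\psi$ accordingly.
We list samples $(y,\psi)$, each of which imposes $|y-Z\psi|_G^2\le\theta$ by \eqref{distance}.
We then join them into one trajectory.
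Blocks of $\psi$ that are not mentioned are zero.
Put $r_{q+1}:=\beta$, $\alpha:=1/\beta$ and $W:=\alpha Z_{q+1}$.

\emph{Step 1: fixing the lengths.}
Let $\cF\subset\real^n$ consist of all $\ee_l$ and of the vectors $(3\ee_l+4\ee_{l'})/5$ and $(4\ee_l-3\ee_{l'})/5$ for $l<l'$.
Each $f\in\cF$ belongs to an orthonormal basis contained in $\cF$.
A quadratic form that vanishes on $\cF$ is zero.
For each $f\in\cF$ take the samples
\begin{subequations}
\label{calibration}
\begin{align}
y&=0,&\psi_j&=f/r_j,\label{cal_a}\\
y&=\alpha f,&\psi_{q+1}&=\alpha(\alpha\mp1)f,\label{cal_b}
\end{align}
\end{subequations}
one for each $j=0,\dots,q+1$ and one for each sign.
They impose
\begin{subequations}
\label{cal_ineq}
\begin{align}
|Z_jf|_G^2&\le\theta r_j^2,\label{ineq_a}\\
|\alpha f+(1-\alpha)Wf|_G^2&\le\theta,\label{ineq_b}\\
|\alpha f-(1+\alpha)Wf|_G^2&\le\theta.\label{ineq_c}
\end{align}
\end{subequations}
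Add \eqref{ineq_b} and \eqref{ineq_c} with the positive weights $\beta^2(1+\alpha)/2$ and $\beta^2(1-\alpha)/2$.
The cross terms cancel, leaving
\begin{equation}
\label{ineq_d}
|f|_G^2+(\beta^2-1)|Wf|_G^2\le\beta^2\theta.
\end{equation}
Now add $|Wf|_G^2\le\theta$, which is \eqref{ineq_a} for $j=q+1$, and add \eqref{ineq_a} for all $j\le q$.
By the choice of $\theta$,
\begin{equation}
\label{budget}
\textstyle|f|_G^2+\sum_{j=0}^{q+1}|Z_jf|_G^2\le1.
\end{equation}
Over an orthonormal basis, the left-hand sides of \eqref{budget} sum to
\begin{equation*}
\tr\big(G(I+ZZ^\top)\big)=n.
\end{equation*}
Thus \eqref{budget} is an equality for every $f\in\cF$, and so are \eqref{cal_ineq} and \eqref{ineq_d}.

It follows that $|f|_G^2=\theta$ on $\cF$, so $G=\theta I$.
Equality in \eqref{ineq_a} then gives $Z_j^\top Z_j=r_j^2I$.
Equality in \eqref{ineq_b} says that a proper convex combination of the unit vectors $f$ and $Wf$ has norm one, so $Wf=f$.
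We have obtained
\begin{equation}
\label{rigid}
Z_j^\top Z_j=r_j^2I\quad(0\le j\le q),\qquad Z_{q+1}=\beta I.
\end{equation}
Conversely, \eqref{rigid} implies $G=\theta I$ and \eqref{cal_ineq}.

\emph{Step 2: joining the bars.}
Under \eqref{rigid}, a sample imposes $|y-Z\psi|\le1$.
With $y=0$ and $\psi_{q+1}=\alpha v$ we can thus impose any constraint
\begin{equation}
\label{convexconstraint}
\textstyle\big|v+\sum_{j=0}^qZ_j\psi_j\big|\le1.
\end{equation}
The two constraints $|\ee_1\pm(v+\sum_jZ_j\psi_j)|\le1$ impose the equation $v+\sum_jZ_j\psi_j=0$.
For each $j\le q$ we impose in this way
\begin{align*}
Z_j\ee_l&=r_j\ee_l&&(l\ge3),\\
|(Z_j-R(c_j^\star))\ee_l|&\le r_j&&(l=1,2).
\end{align*}
By the first line, $Z_j/r_j$ acts on the plane of $\ee_1,\ee_2$ as a rotation or a reflection.
Planar reflections are orthogonal to planar rotations in the trace inner product.
For a reflection, the squares of the two norms in the second line would therefore sum to $4r_j^2$, which is impossible.
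So these constraints say precisely that $Z_j=R(c_j)$ with $|c_j|=r_j$ and $|c_j-c_j^\star|\le r_j$.

For each $\ell_h(c)=w+\sum_jw_jc_j$, impose \eqref{convexconstraint} with $v=\langle w\rangle$ and $\psi_j=\langle w_j\rangle$.
This is $|\ell_h(c)|\le1$.
The matrices consistent with all samples so far are exactly the $Z(c)$ with $c\in\cL$.

If $c_0$ is constant on $\cL$, add the samples
\begin{equation}
\label{excite}
y=\beta\ee_l,\qquad\psi_{q+1}=\ee_l\qquad(l=1,\dots,n),
\end{equation}
whose residual is zero under \eqref{rigid}.
Together with \eqref{cal_a} they give $\sum\psi\psi^\top\succeq\min\{1,r_0^{-2},\dots,r_q^{-2}\}I$.
The number of samples does not depend on $\beta$, and $\theta\le\beta^{-2}$.
So \eqref{snr} will hold for large $\beta$.

\emph{Step 3: forming one trajectory.}
Place the listed samples at the even times $k=0,2,\dots,T-1$.
This defines all $\xm(k)$, and $\um(k)$ for even $k$.
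For odd $k$, let the last block of $\um(k)$ be
\begin{equation*}
\alpha\big(\xm(k+1)-R(c_0^\star)\xm(k)\big)
\end{equation*}
and let its other blocks be zero.
The even times give $\cC\subseteq\{Z(c):c\in\cL\}$.
It remains to show that each $[A\ B]=Z(c)$ with $c\in\cL$ lies in $\Ctr$.

For even $k$ we have $|\rho(k)|\le1$.
Since $I+ZZ^\top=\theta^{-1}I$, the vector $\epsilon(k):=\theta[I\ {-A}\ {-B}]^\top\rho(k)$ satisfies \eqref{consistent}.
These vectors define each $e_x(k)$ exactly once, with $|e_x(k)|\le\theta r_0$ for even $k$ and $|e_x(k)|\le\theta$ for odd $k$.

For odd $k$ we have $\rho(k)=(R(c_0^\star)-A)\xm(k)$.
Here $|\xm(k)|\le\alpha$, except after a sample \eqref{excite}, in which case $A=R(c_0^\star)$.
Hence $|\rho(k)|\le\alpha r_0$.
Let the last block of $e_u(k)$ be
\begin{equation*}
\alpha\big(e_x(k+1)-Ae_x(k)-\rho(k)\big)
\end{equation*}
and let its other blocks be zero.
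The equation in \eqref{consistent} then holds.
From $\theta\le\alpha^2\le\alpha$ we get $|e_u(k)|\le3r_0\alpha^2$, and the lower bound on $\beta$ gives
\begin{equation*}
|\epsilon(k)|\le(1+4r_0)\alpha^2\le\alpha/2\le\sqrt\theta.
\end{equation*}
So $Z(c)\in\Ctr$.
The claims on rationality and running time follow from the explicit formulas for the data.
\end{proof}

We can now prescribe both the consistent systems and the gains.

\begin{theorem}
\label{thm:universal}
Let $n\ge2$ and $\Gamma>1$.
In each of the following cases there are $m$, $T$, $\theta$ and data that satisfy \eqref{snr} and $\cC=\Ctr\ne\emptyset$ and have the stated property.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $S\subset\real^d$ be nonempty, compact and semialgebraic.
Then $A=2I$ on $\cC$ and, for some $\Lambda\in\real^{m\times d}$,
\begin{equation}
\label{image}
\{B\Lambda:[A\ B]\in\cC\}=\{\ee_1s^\top:s\in S\}.
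\end{equation}
\item Let $O\subset\real^d$ be nonempty, bounded, open, convex and semialgebraic.
Then, for some injective affine map $\kappa\mapsto K(\kappa)$,
\begin{equation*}
\{\kappa\in\real^d:K(\kappa)\in\cK\}=O.
\end{equation*}
For $\kappa\in O$, \eqref{design} holds with $P=I$.
For $\kappa\notin O$, $A+BK(\kappa)$ is not Schur for some $[A\ B]\in\cC$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every compact semialgebraic set is a coordinate projection of a compact real algebraic set \cite[Lemma~3.3]{abel}.
New coordinates for the monomials make the equations of that set quadratic and keep it compact.
After a translation and a scaling, $S$ is thus a real affine image of a set $V$ as in Lemma~\ref{lem:kempe}.
So $S=\sigma(\cL)$ for a linkage with bars $c_1,\dots,c_q$ and a complex-affine map $\sigma$.

Add a bar $c_0$ with $c_0^\star=2$ and the equation $c_0=2$.
Apply Proposition~\ref{prop:data} with $\beta$ large.
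If $\sigma_l(c)=w+\sum_{j=1}^qw_jc_j$, let column $l$ of $\Lambda$ have the blocks $\langle w_1\rangle,\dots,\langle w_q\rangle,\langle w\rangle/\beta$.
By \eqref{Zc}, column $l$ of $B\Lambda$ is $\langle\sigma_l(c)\rangle=\sigma_l(c)\ee_1$, which proves \eqref{image}.

(ii) After a translation, $0\in O$.
Let $D$ be the closure of $O$, and let $S:=\{s:\kappa^\top s\le1\ \forall\kappa\in D\}$ be its polar.
The set $S$ is compact and semialgebraic, it spans $\real^d$, and
\begin{equation}
\label{polar}
\begin{aligned}
O&=\{\kappa:\kappa^\top s<1\ \ \forall s\in S\},\\
D&=\{\kappa:\kappa^\top s\le1\ \ \forall s\in S\}.
\end{aligned}
\end{equation}
Apply (i) to $S$.
Let $H:=[0\ \cdots\ 0\ \ I/\beta]^\top$, so that $BH=I$ on $\cC$.
Choose $\mu>0$ with $\mu(1-\kappa^\top s)<2$ on $D\times S$, and put
\begin{equation}
\label{gain}
\begin{aligned}
g(\kappa)&:=\mu\Lambda\kappa+(1-\mu)H\ee_1,\\
K(\kappa)&:=-2H+g(\kappa)\ee_1^\top.
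\end{aligned}
\end{equation}
For $[A\ B]\in\cC$ with $B\Lambda=\ee_1s^\top$,
\begin{equation}
\label{closedloop}
A+BK(\kappa)=Bg(\kappa)\ee_1^\top=\big(1-\mu(1-\kappa^\top s)\big)\ee_1\ee_1^\top.
\end{equation}
If $\kappa\in O$, this matrix has norm less than one for every $s\in S$.
If $\kappa\notin O$, it has an eigenvalue at least one for some $s\in S$.
Since $S$ spans $\real^d$, \eqref{closedloop} also shows that $K(\cdot)$ is injective.
\end{proof}

\begin{remark}
Part (i) is specific to measurement errors.
For a process disturbance with an instantaneous bound \cite{tradeoffs}, the weight $G$ in \eqref{distance} is replaced by $I$.
The consistent set is then described by LMIs in $Z$, and all its linear images are shadows.$\hfill\triangleleft$
\end{remark}

\section{Controller design for two or more states}
\label{sec:negative}

In this section we give the negative part of the answer to Problem~\ref{prob:lmi}, and we solve Problem~\ref{prob:complexity} for $n\ge2$.

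\begin{theorem}
\label{thm:nolmi}
For every $n\ge2$ and $\Gamma>1$ there are $m$, $T$, $\theta$ and data, satisfying \eqref{snr} and $\cC=\Ctr\ne\emptyset$, for which no design LMI is lossless.

Moreover, for every $N$ there is $\eta>0$ such that no design LMI of size at most $N$ is lossless for any data $\tilde z(0),\dots,\tilde z(T-1)$ and any bound $\tilde\theta$ with
\begin{equation}
\label{perturbed}
\sqrt\theta+\max_k|\tilde z(k)-z(k)|\le\sqrt{\tilde\theta}\le\sqrt\theta+\eta.
\end{equation}
\end{theorem}
\begin{proof}
Let $D$ be as in Fact~\ref{fact:shadow}.
Passing to its affine hull and translating, we may assume $0\in\inte D$.
Take the data, $S$, $H$, $g$ and $K(\cdot)$ from the proof of Theorem~\ref{thm:universal}(ii), with $O=\inte D$.
The original data and bound satisfy \eqref{perturbed}, so it suffices to prove the second claim.
Suppose that it fails for some $N$, and fix $t\in(\frac12,1)$.

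Let $\cC_\eta$ be the consistent set of the original data for the bound $(\sqrt\theta+2\eta)^2$.
The distance to a subspace is $1$-Lipschitz.
Hence the consistent set $\tilde\cC$ of any data in \eqref{perturbed} satisfies
\begin{equation*}
\cC\subseteq\tilde\cC\subseteq\cC_\eta.
\end{equation*}
By \eqref{snr}, the sets $\cC_\eta$ are compact for small $\eta$, and they decrease to $\cC$ as $\eta\to0$.
By \eqref{closedloop}, $\|A+BK(\kappa)\|<1$ on the compact set $\cC\times tD$.
So the same holds on $\cC_\eta\times tD$ for some $\eta>0$.

For this $\eta$, take data in \eqref{perturbed} that admit a lossless design LMI of size at most $N$.
This LMI returns $K(\kappa)$ for every $\kappa\in tD$.
Write its block-diagonal matrix as $M_0+M_1(v)$, with $M_1$ linear in $v=(P,Y,\xi)$.
Let $E_t$ be the set of $\kappa$ for which there are $\tau$ and $v$ with
\begin{equation}
\label{Et}
\begin{gathered}
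\tau\ge0,\qquad\tau M_0+M_1(v)\succeq0,\\
P_{11}=1,\qquad(Y+2HP)\ee_1=g(\kappa).
\end{gathered}
\end{equation}
This is a shadow of size at most $N+1$.
We show that $tD\subseteq E_t\subseteq D$.

If $\kappa\in tD$, some solution $v$ has $Y=K(\kappa)P$.
By \eqref{gain}, $(Y+2HP)\ee_1=P_{11}g(\kappa)$.
Dividing $(1,v)$ by $P_{11}>0$ gives a solution of \eqref{Et}, so $\kappa\in E_t$.

For the other inclusion, take any solution of the design LMI and any $[A\ B]\in\cC\subseteq\tilde\cC$.
The matrix $F:=A+BYP^{-1}$ satisfies $FPF^\top\prec P$ and $FP=B(Y+2HP)$.
The Cauchy--Schwarz inequality gives $(\ee_1^\top FP\ee_1)^2\le(\ee_1^\top FPF^\top\ee_1)P_{11}<P_{11}^2$, and hence
\begin{equation}
\label{corner}
\ee_1^\top B(Y+2HP)\ee_1<P_{11}.
\end{equation}
Now let $(\tau,v,\kappa)$ satisfy \eqref{Et}, and let $v_0$ be a solution of the design LMI.
For every $\lambda>0$, the point $(v+\lambda v_0)/(\tau+\lambda)$ solves the design LMI, including its strict inequalities.
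Since \eqref{corner} is homogeneous, it holds at $v+\lambda v_0$.
Letting $\lambda\to0$ gives $\ee_1^\top Bg(\kappa)\le1$ for all $[A\ B]\in\cC$.
By \eqref{closedloop} and \eqref{polar}, $\kappa\in D$.

As $t$ was arbitrary, Lemma~\ref{lem:limit} shows that $D$ is a shadow.
This contradicts the choice of $D$.
\end{proof}

The data and bounds that satisfy \eqref{perturbed} strictly form a nonempty open set.
They are measurements of the same true trajectory, with all errors strictly inside the bound.
Thus a design LMI whose size depends only on $(n,m,T)$ cannot be lossless even for almost all data.
A hierarchy of design LMIs may reach each gain at some level, but for the data of Theorem~\ref{thm:nolmi} no level reaches all gains.

\begin{remark}
Slack variables as in \cite{slack} do not help.
Suppose that an LMI returns $K=YX^{-1}$, with $X$ not necessarily symmetric, and guarantees for each $Z\in\cC$ some $P_Z$ with
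\begin{equation*}
\smat{P_Z&AX+BY\\ (AX+BY)^\top&X+X^\top-P_Z}\succ0.
\end{equation*}
With $p:=(P_Z)_{11}$, this gives $X_{11}>0$ and
\begin{equation*}
(\ee_1^\top(AX+BY)\ee_1)^2<p(2X_{11}-p)\le X_{11}^2.
\end{equation*}
So \eqref{corner} holds with $X$ in place of $P$.
The same proof shows that, for the data of Theorem~\ref{thm:nolmi}, this LMI misses a gain in $\cK$.$\hfill\triangleleft$
\end{remark}

Theorem~\ref{thm:nolmi} concerns the set of all gains.
One might settle for a condition that tells whether some gain exists.
To treat this question we use the next fact.

\begin{fact}[{\cite[Lemma~3.9]{schaefer}}]
\label{fact:etr}
It is $\exists\real$-complete to decide whether finitely many polynomials of degree at most two, with rational coefficients, have a common zero in the unit ball.
\end{fact}

\begin{theorem}
\label{thm:complexity}
Fix $n\ge2$, and let $m$ and $T$ be part of the instance.
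For rational data and $\theta$ with $\cC$ nonempty and bounded, deciding whether $\cK\ne\emptyset$ is $\forall\real$-complete.
It remains $\forall\real$-hard when $\cC=\Ctr$, an element of $\cC$ is given, and one of the following is known to hold:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item some $K$ gives $A+BK=0$ for all $[A\ B]\in\cC$;
\item no $K$ makes $A+BK$ Schur for all $[A\ B]\in\cC$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Membership.}
By a Schur complement, $\cK\ne\emptyset$ if and only if some $(P,Y)$ makes all the linear functionals
\begin{equation*}
(P,Y)\mapsto w^\top\smat{P&AP+BY\\ (AP+BY)^\top&P}w
\end{equation*}
positive, where $[A\ B]\in\cC$ and $|w|=1$.
These functionals form a compact subset of a space of dimension $\nu:=n(n+1)/2+mn$.
By separation and Carath\'eodory's theorem, $\cK=\emptyset$ if and only if a convex combination of $\nu+1$ of them is zero.
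With \eqref{consistent}, this is an existential sentence over $\real$ of polynomial length.

\emph{Hardness.}
Let $f_h$ be polynomials in $\zeta\in\real^d$ as in Fact~\ref{fact:etr}.
Let $V\subset\real^{d+2}$ be the set of $(t,\zeta,\omega)$ with
\begin{equation*}
t^2=t,\quad|\zeta|^2+\omega^2=t,\quad f_h(\zeta)=(1-t)f_h(0)\ \ \forall h.
\end{equation*}
Then $0\in V\subseteq[-1,1]^{d+2}$.
The value $t=1$ occurs on $V$ if and only if the $f_h$ have a common zero in the unit ball.

Take the linkage of Lemma~\ref{lem:kempe}, on which $t=\sigma_1(c)$ is affine in the bars.
Add a bar $c_0$ with $c_0^\star=n\im$ and the constraint
\begin{equation}
\label{latch}
|c_0/n-(2-t)\im|\le1,
\end{equation}
which holds at the nominal value, where $t=0$.
Proposition~\ref{prop:data} gives rational data in polynomial time.
The set $\cC=\Ctr$ is compact and contains the rational matrix $Z(c^\star)$.

Suppose that there is no common zero in the ball, so that $t=0$ on the linkage.
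Then \eqref{latch} and $|c_0|=n$ force $c_0=n\im$.
The gain with last block $-R(n\im)/\beta$ and all other blocks zero gives (a), and it belongs to $\cK$.

Suppose instead that some configuration has $t=1$.
It can be completed with either of the values $c_0=n(\pm\sqrt3+\im)/2$.
So $\cC$ contains two systems with the same $B$ whose matrices $A$ have traces that differ by $2\sqrt3\,n$.
For any $K$, the traces of the two closed loops differ by the same amount.
A Schur matrix of order $n$ has trace in $(-n,n)$.
Hence (b) holds, and $\cK=\emptyset$.
\end{proof}

Feasibility of an LMI with rational coefficients is in $\exists\real$.
So, unless $\exists\real=\forall\real$, no polynomial-time procedure turns the data into a rational LMI, in whatever variables, that is feasible exactly when \eqref{design} is.
By (a) and (b), this conclusion persists if the common Lyapunov function is dropped.

\section{Controller design for one state}
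\label{sec:scalar}

In this section we complete the answer to Problem~\ref{prob:lmi}.
Let $n=1$, and let $\cC$ be nonempty and bounded.
Associate with $Z=[A\ B]$ the unit vector
\begin{equation*}
v(Z):=(1+ZZ^\top)^{-1/2}\,[1\ {-A}\ {-B}]^\top\in\real^{m+2}.
\end{equation*}
Choose $\chi>0$ such that $v_1(Z)\ge\chi$ on $\cC$.
By \eqref{distance}, $v(\cC)$ is the set of unit vectors in the polytope
\begin{equation*}
\Pi:=\{v\in[-1,1]^{m+2}:v_1\ge\chi,\ |z(k)^\top v|\le\sqrt\theta\ \ \forall k\}.
\end{equation*}
Let $v^1,\dots,v^J$ list the vertices of $\Pi$ of norm at least one and the points of norm one on the edges of $\Pi$.
For fixed $m$, the number $J$ is bounded by a polynomial in $T$.

The convex hull of the intersection of a quadric and a polytope is second-order cone representable \cite{santana}.
For a sphere, the edge property of reverse convex constraints \cite{hillestad} leads to the explicit form below.

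\begin{lemma}
\label{lem:hull}
Let $\Omega:=\conv\{v^1,\dots,v^J\}$. Then
\begin{equation*}
\conv v(\cC)=\{v\in\Omega:|v|\le1\}.
\end{equation*}
\end{lemma}
\begin{proof}
Consider the compact set $\Pi':=\{v\in\Pi:|v|\ge1\}$.
Suppose that $v\in\Pi'$ is in the relative interior of a face of $\Pi$ of dimension at least two.
Then $v$ is the midpoint of a segment in that face orthogonal to $v$, and this segment lies in $\Pi'$.
A point with $|v|>1$ in the relative interior of an edge is also the midpoint of a segment in $\Pi'$.
So the extreme points of $\conv\Pi'$ are among the $v^j$, and $v(\cC)\subseteq\Pi'\subseteq\Omega$.
This proves one inclusion.

Conversely, let $v=\sum_j\lambda_jv^j$ be a convex combination with $|v|\le1$.
If $|v|=1$, then $v\in v(\cC)$.
Otherwise, choose $t_j\in(0,1]$ with $|v+t_j(v^j-v)|=1$.
These points lie in $v(\cC)$, and their average with weights proportional to $\lambda_j/t_j$ is $v$.
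\end{proof}

\begin{theorem}
\label{thm:scalar}
Let $n=1$, and let $\cC$ be nonempty and bounded.
A pair $(P,Y)$ has $P>0$ and satisfies \eqref{design} with $K=Y/P$ if and only if there are $\xi_+,\xi_-\in\real^{m+2}$ such that, for both signs,
\begin{equation}
\label{scalarLMI}
\Big(\smat{P\\ \pm P\\ \pm Y}-\xi_\pm\Big)^{\!\top}v^j>|\xi_\pm|,\qquad j=1,\dots,J.
\end{equation}
These inequalities form a lossless design LMI.
\end{theorem}
\begin{proof}
The first property says that $|AP+BY|<P$ on $\cC$.
Equivalently, $b^\top v>0$ on $v(\cC)$ for both vectors $b=[P\ \ {\pm P}\ \ {\pm Y^\top}]^\top$.
By Lemma~\ref{lem:hull} and the minimax theorem, which applies because $\Omega$ is compact and convex,
\begin{align*}
\min_{v\in v(\cC)}b^\top v&=\min_{v\in\Omega}\,\sup_\xi\big((b-\xi)^\top v-|\xi|\big)\\
&=\sup_\xi\,\min_j\big((b-\xi)^\top v^j-|\xi|\big).
\end{align*}
This number is positive if and only if \eqref{scalarLMI} is solvable for the corresponding sign.
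Finally, an inequality $|\xi|<\tau$ is the LMI $\smat{\tau&\xi^\top\\ \xi&\tau I}\succ0$.
\end{proof}

\section{Conclusions}

Under an instantaneous Euclidean bound on measurement errors, a lossless design LMI exists for all numbers of inputs and all nonempty bounded consistent sets if and only if the system has one state.
With two states, the data can already encode planar linkages, and the existence of a gain becomes a $\forall\real$-complete question.
The difference in strength between the two theorems of \cite{source} is therefore inherent in the error model.

Our constructions use many inputs and a large known input gain, and they do not measure the conservatism of \cite[Thm.~2]{source} on typical data.
The data for which all LMI sizes fail have errors on the boundary of the bound, and the open set in Theorem~\ref{thm:nolmi} depends on the size.
Whether one open set defeats all sizes, and whether the negative results hold with a single input, remain open.

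\end{document}
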